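# Worst-Case Multi-Target Tracking under Mean Field Feedback: Subset Sums and Decoy Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field density feedback should divide a swarm among moving targets in prescribed proportions. We ask how far the targets can distort this division by their motion alone. The desired density $\rho_d$ is a mixture of $M$ truncated Gaussians with fixed weights and widths in a convex planar domain $\Omega$ of diameter $d_\Omega$, and the swarm density $\rho$ starts at $\rho_d$. With gain $K$, a feedback mismatch uniformly bounded by $\varepsilon$ keeps $|\ln(\rho/\rho_d)|\le C_\Omega\nu\varepsilon/K$ for all time, where $\nu$ is the number of distinct nonzero subset sums of the weights. This bound is independent of the widths and trajectories. For unsaturated feedback with the exact swarm density and no velocity estimate, we determine the worst case over weights, relative widths and trajectories of speed at most $V$. In the limit of small widths, the supremum of $\ln(\rho/\rho_d)$ is exactly $2^{M-1}Vd_\Omega/K$. Filtered target velocities do not lower this value, and they double it as $V\to0$. Logarithmically many slow decoys can therefore deprive the main target of almost all its agents. The construction uses very unequal weights and times exponential in the inverse squared width.

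**Keywords:** mean-field feedback control; density tracking; isoperimetric profile; Gaussian mixture; stochastic pumping

## 1. Introduction

In surveillance and monitoring, a large swarm often has to be shared among several moving targets. Mean-field control does this without assigning agents to targets: the task is described by a density, and feedback drives the swarm toward it [1, 2]. Since no agent belongs to a particular target, agents may migrate between targets, and small tracking errors may accumulate.

Lei, Dai and Shi [1] represent the task by a moving mixture of truncated Gaussians. They prove that a feedback mismatch of size $\varepsilon$ in $L^2(\rho)$ leaves an ultimate Kullback–Leibler (KL) error of at most $C_{\rm KL}\varepsilon^2/K^2$. Their log-Sobolev constant $C_{\rm KL}$ contains the factor $\exp(d_\Omega^2/\sigma_{\min}^2)$, which exceeds $e^{1000}$ in their experiment. Other robustness and tracking estimates rely on convexity, gradient dominance or a log-Sobolev inequality [3, 4], all of which fail or degenerate for separated targets. The analysis of annealed Langevin dynamics in [5] needs no such inequality, but its bound accumulates along the path.

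In this paper, we determine how much error the targets can accumulate when their speed is limited and time is not. The main contributions are as follows.

1. For a uniformly bounded mismatch and a swarm starting at $\rho_d$, we bound $\rho/\rho_d$ above and below for all time, independently of the widths and trajectories (Theorem 3.1). The weights enter only through their number $\nu$ of distinct nonzero subset sums. This number is $M$ for equal weights and can be as large as $2^M-1$.

2. For the controllers of [1], with the exact swarm density and no saturation, we show that both growth rates occur through target motion alone. Without velocity estimates, the worst case at small widths has the exact constant $2^{M-1}$ (Theorem 4.1). We also find the least number of targets that can cut one target's allocation by a given factor (Theorem 4.2).

The upper bound adapts the level-set method of Talenti [6] and its parabolic form [7] to a moving reference measure. Its key geometric input is that the isoperimetric profile of a mixture is small only near subset sums of the weights. Gap-free perturbation bounds are known for stationary laws of finite Markov chains [8], and related time-dependent questions are studied in [9, 10]. Our lower bound is a stochastic pump in the sense of [11], analyzed by a mean-difference estimate of the type used in [12]. Exponential amplification of a small bias also occurs in heat-bath algorithmic cooling [13]. We know of no earlier determination of such a worst case for a diffusion following a moving mixture.

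Section 2 formulates the problem. Section 3 proves the upper bounds, Section 4 constructs the worst-case motions, and Section 5 concludes.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex. Spatial integrals are over $\Omega$ unless indicated, and $c_\Omega,C_\Omega$ denote positive constants depending only on $\Omega$. Target $m$ has a trajectory $y_m\in C^1([0,\infty);\overline\Omega)$, a width $\sigma_m>0$ and a weight $w_m>0$, with $\sum_mw_m=1$. Following [1], set

$$
\phi_m=\frac1{Z_m(t)}e^{-|x-y_m(t)|^2/(2\sigma_m^2)},\qquad \rho_d=\sum_{m=1}^Mw_m\phi_m,\qquad \gamma_m=\frac{w_m\phi_m}{\rho_d},
$$

where $Z_m$ normalizes $\phi_m$ on $\Omega$. The agents are reflected diffusions with diffusion coefficient $D$ and drift

$$
u=\sum_m\gamma_ma_m+K\nabla\ln\rho_d-(K-D)\nabla\ln\rho. \tag{1}
$$

The **static feedback** has $a_m=0$. The **filtered feedback** has $\dot a_m=\lambda_m(\dot y_m-a_m)$ and $a_m(0)=0$, with fixed $\lambda_m>0$. These are the two controllers compared in Section 5.2 of [1], without saturation and with $\rho$ in place of its kernel estimate. When $K=D$, no density estimate is involved.

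The swarm density solves

$$
\partial_t\rho=K\Delta\rho-\nabla\cdot(\rho b),\qquad n\cdot(\rho b-K\nabla\rho)=0\ \text{ on }\partial\Omega, \tag{2}
$$

where

$$
b=\sum_m\gamma_mb_m,\qquad b_m=a_m-K\sigma_m^{-2}(x-y_m).
$$

For any drift bounded on finite time intervals, (2) has a unique weak solution in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$, and it preserves mass and order [1, Proposition 4.1]. **Unless stated otherwise, $\rho(\cdot,0)=\rho_d(\cdot,0)$.**

The **allocation** and the **level** of target $m$ are

$$
\mu_m=\int\gamma_m\rho,\qquad \ell_m=\frac{\mu_m}{w_m}=\int\phi_m\frac{\rho}{\rho_d}.
$$

Thus $\sum_m\mu_m=1$, and perfect tracking gives $\ell=\mathbf 1:=(1,\dots,1)$.

A **transport velocity** is a field $v_d$, bounded on finite time intervals, such that $\int\psi\,\partial_t\rho_d=\int\rho_dv_d\cdot\nabla\psi$ for all $\psi\in H^1(\Omega)$. Then $\rho_d$ solves (2) with drift $v_d+K\nabla\ln\rho_d$. The **mismatch** of an arbitrary drift $b$ is

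$$
\xi=b-v_d-K\nabla\ln\rho_d .
$$

**Lemma 2.1.** *There is a transport velocity with $|v_d(x,t)|\le\max_m|\dot y_m(t)|$. Hence, if all target speeds are at most $V$, one may take $|\xi|\le V$ for the static feedback and $|\xi|\le2V$ for the filtered feedback.*

*Proof.* Fix $m$ and $t$. The function $g=\partial_t\ln\phi_m$ is affine, with gradient $\dot y_m/\sigma_m^2$ and zero mean under $\phi_m$. Let $T_r$ be the reflected Ornstein–Uhlenbeck semigroup associated with the form $\int\phi_m|\nabla f|^2$. Since $\Omega$ is convex, synchronous coupling gives $\operatorname{Lip}(T_rg)\le e^{-r/\sigma_m^2}\operatorname{Lip}(g)$. Thus $\chi_m=\int_0^\infty T_rg\,dr$ is $|\dot y_m|$-Lipschitz and solves

$$
\int\phi_m\nabla\chi_m\cdot\nabla\psi=\int\psi\,\partial_t\phi_m,\qquad\psi\in H^1(\Omega).
$$

The gradient of the solution of this Neumann problem depends continuously on $t$ in $L^2$. Take $v_d=\sum_m\gamma_m\nabla\chi_m$. The last assertion follows from $|a_m|\le V$. ∎

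We will repeatedly compare weak solutions $\rho,\tilde\rho$ of (2) with drifts $b,\tilde b$. Suppose that $\tilde\rho$ is bounded above and away from zero, and put $f=\rho/\tilde\rho$. If $\Theta\in C^2$, and either $f$ is bounded or $\Theta''$ has compact support, then

$$
\frac d{dt}\int\tilde\rho\,\Theta(f)=\int\tilde\rho\,\Theta''(f)\left[-K|\nabla f|^2+f(b-\tilde b)\cdot\nabla f\right]. \tag{3}
$$

Indeed, $(r,\tilde r)\mapsto\tilde r\Theta(r/\tilde r)$ has bounded Hessian on the relevant range, so the variational chain rule applies. Testing the two equations with $\Theta'(f)$ and $\Theta(f)-f\Theta'(f)$ gives (3).

## 3. Bounded Mismatch: Comparison and Uniform Robustness

We first bound $\rho/\rho_d$ by the integral of a reciprocal isoperimetric profile, and then estimate that integral. For a set $A\subset\Omega$ of finite perimeter, write $f(A)=\int_Af$ and $P_f(A)=\int_\Omega f\,d|D\mathbf 1_A|$. In particular, $P_1$ is the ordinary perimeter relative to $\Omega$.

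### 3.1. A Comparison Principle

**Proposition 3.1.** *Let $J:[0,1]\to[0,\infty)$ be continuous, with $J(s)=J(1-s)$ and $\int_0^1ds/J(s)\le\Lambda<\infty$. Suppose that $P_{\rho_d}(A)\ge J(\rho_d(A))$ for all $A$ and all times. If $|\xi|\le\varepsilon$, then for every $t\ge0$,*

$$
e^{-\varepsilon\Lambda/K}\le\frac\rho{\rho_d}\le e^{\varepsilon\Lambda/(2K)}\ \text{ a.e.},\qquad \operatorname{KL}(\rho\|\rho_d)\le\frac{\varepsilon^2\Lambda^2}{8K^2}. \tag{4}
$$

*Proof.* 1. We may assume $\varepsilon>0$. Define

$$
H(s)=\frac\varepsilon K\int_s^{1/2}\frac{dr}{J(r)},\qquad \bar q=\frac{e^H}{\int_0^1e^H},\qquad \bar U(\lambda)=\int_0^1(\bar q-\lambda)_+\,ds .
$$

The function $\bar q$ decreases strictly from a value $\lambda_+\ge1$ to a value $\lambda_->0$. Since $H$ has mean zero, Jensen's inequality gives $\lambda_+\le e^{\varepsilon\Lambda/(2K)}$. Also $\lambda_+/\lambda_-\le e^{\varepsilon\Lambda/K}$.

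Let $\bar s$ be the inverse of $\bar q$, extended by $1$ on the left and $0$ on the right. The hypothesis forces $J(0)=J(1)=0$. Hence $\bar U\in C^2(\mathbb R)$, $\bar U'=-\bar s$, and

$$
\bar U''(\lambda)=\frac{KJ(\bar s(\lambda))}{\varepsilon\lambda}\ \text{ on }[\lambda_-,\lambda_+],\qquad \bar U''=0\ \text{ elsewhere}.
$$

With $q=\rho/\rho_d$, we claim that

$$
\int\rho_d(q-\lambda)_+\le\bar U(\lambda)\qquad\text{for all }\lambda\in\mathbb R,\ t\ge0. \tag{5}
$$

At $t=0$ this is Jensen's inequality.

2\. For small $\delta>0$, let $\Theta$ be the convolution of $r_+$ with $(2\delta)^{-1}\cos(r/\delta)\mathbf 1_{\{|r|\le\pi\delta/2\}}$. Then

$$
0\le\Theta(r)-r_+\le\delta,\qquad 2\Theta'(1-\Theta')\le\delta\Theta''.
$$

Put $U(\lambda,t)=\int\rho_d\Theta(q-\lambda)$ and $W(t)=\sup_\lambda(U-\bar U)$. By (3), $t\mapsto U(\cdot,t)-\bar U$ is a primitive of a locally integrable $C_0(\mathbb R)$-valued function. Thus $W$ is nonnegative and absolutely continuous, with $W(0)\le\delta$. For a.e. $t$ with $W(t)>0$, we have $W'(t)=\partial_tU(\lambda,t)$ at a maximizer $\lambda$.

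Fix such $t$ and $\lambda$, and set $g=\Theta'(q-\lambda)$. Maximality gives

$$
\int\rho_dg=\bar s(\lambda),\qquad N:=\int\rho_d\Theta''(q-\lambda)\le\bar U''(\lambda).
$$

If $N=0$, then $\partial_tU=0$. Otherwise $\lambda\in[\lambda_-,\lambda_+]$ and $J_*:=J(\bar s(\lambda))>0$. The sets $A_r=\{g>r\}$ satisfy

$$
\int_0^1|\rho_d(A_r)-\bar s(\lambda)|\,dr\le2\int\rho_dg(1-g)\le\delta\max\bar U''.
$$

The coarea formula and the uniform continuity of $J$ therefore give

$$
P:=\int\rho_d|\nabla g|=\int_0^1P_{\rho_d}(A_r)\,dr\ge J_*-o(1)
$$

as $\delta\to0$, uniformly in $t$ and $\lambda$.

3\. By (3) and the Cauchy–Schwarz inequality,

$$
\partial_tU\le-\frac{KP^2}N+\varepsilon(\lambda+2\delta)P\le\frac{\varepsilon P}{J_*}\left[(\lambda+2\delta)J_*-\lambda P\right].
$$

The bracket is at most $o(1)$. If it is positive and $2\delta\le\lambda_-$, then $P/J_*\le2$. Hence $W(t)\le\delta+t\,o(1)$, and letting $\delta\to0$ proves (5).

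Taking $\lambda=\lambda_\pm$ in (5) and using $\int\rho_dq=1$ gives $\lambda_-\le q\le\lambda_+$. Finally, $\psi(r)=\ln\int\rho_dq^r$ vanishes at $0$ and $1$. Its second derivative is a variance of $\ln q$, so $\psi''\le(\varepsilon\Lambda/K)^2/4$. The identity $\operatorname{KL}(\rho\|\rho_d)=\psi'(1)=\int_0^1r\psi''(r)\,dr$ completes the proof. ∎

### 3.2. Isoperimetry of the Task-Demand Density

Let $\Phi$ be the standard normal distribution function and $\mathcal G=\Phi'\circ\Phi^{-1}$. The function $\mathcal G$ is concave and symmetric about $1/2$. For $0\le u\le1/2$ and $z\ge0$,

$$
\mathcal G(u)\ge\sqrt{2/\pi}\,u,\qquad\int_{\Phi(-z)}^{1/2}\frac{du}{\mathcal G(u)}=z,\qquad\Phi(-z)\le e^{-z^2/2}.
$$

A Gaussian conditioned on a convex set satisfies the same isoperimetric, log-Sobolev and Poincaré inequalities as the full Gaussian [14, 15]:

$$
P_{\phi_m}(A)\ge\sigma_m^{-1}\mathcal G(\phi_m(A)), \tag{6}
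$$

$$
\operatorname{Ent}_{\phi_m}(f^2)\le2\sigma_m^2\int\phi_m|\nabla f|^2,\qquad\operatorname{Var}_{\phi_m}(f)\le\sigma_m^2\int\phi_m|\nabla f|^2. \tag{7}
$$

Since $1/\mathcal G$ is not integrable, we also need an estimate for very small sets.

**Lemma 3.1.** *For every $A$ and $m$,*

$$
\min\{\phi_m(A),1-\phi_m(A)\}\le C_\Omega P_1(A)P_{\phi_m}(A).
$$

*Proof.* Drop the index $m$ and assume $\phi(A)\le1/2$, so that $\phi(A)\le\sqrt{\pi/2}\,\sigma P_\phi(A)$ by (6). The field $X=(x-y)/\sqrt{|x-y|^2+\sigma^2}$ satisfies

$$
|X|\le1,\qquad X\cdot n\ge0\ \text{ on }\partial\Omega,\qquad\nabla\cdot(\phi X)\le3\phi/\sigma-|\nabla\phi|.
$$

The Gauss–Green formula on $A$ gives $\int_A|\nabla\phi|\le P_\phi(A)+3\phi(A)/\sigma\le5P_\phi(A)$. Hence $\phi\mathbf 1_A$ has total variation at most $6P_\phi(A)$ in $\Omega$.

Suppose $|A|\le|\Omega|/2$. The planar Sobolev inequality $\|f\|_2\le C_\Omega|Df|(\Omega)$ holds for functions vanishing on half of $\Omega$. Thus

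$$
\phi(A)\le\|\mathbf 1_A\|_2\|\phi\mathbf 1_A\|_2\le C_\Omega P_1(A)P_\phi(A).
$$

Suppose $|A|>|\Omega|/2$. From $\phi\le1/Z$ we get $|\Omega\setminus A|\ge Z/2$, so $P_1(A)\ge c_\Omega\sqrt Z$. If $\sigma\le d_\Omega$, integration over $y+(\sigma/d_\Omega)(\Omega-y)$ gives $Z\ge c_\Omega\sigma^2$, and the claim follows from the first line of the proof. If $\sigma>d_\Omega$, then $P_1P_\phi\ge e^{-1/2}P_1^2/Z\ge c_\Omega$. ∎

Write $w(S)=\sum_{m\in S}w_m$, and define

$$
\Sigma=\{w(S):S\subseteq\{1,\dots,M\}\},\qquad\nu=|\Sigma|-1 .
$$

**Proposition 3.2.** *There is a function $J$ as in Proposition 3.1, valid for all target positions in $\overline\Omega$, with*

$$
\Lambda=2\nu\left(d_\Omega+C_\Omega\min\{\sigma_{\max},d_\Omega\}\right). \tag{8}
$$

*If $\sigma_m=\sigma\varsigma_m$, with the weights and the relative widths $\varsigma_m>0$ fixed, one may instead take*

$$
\Lambda=2^Md_\Omega+O(\sigma)\qquad(\sigma\to0). \tag{9}
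$$

*Proof.* Given $A$, put $s=\rho_d(A)$, $P=P_{\rho_d}(A)=\sum_mw_mP_{\phi_m}(A)$, and

$$
S=\{m:\phi_m(A)>1/2\},\qquad u_m=\min\{\phi_m(A),1-\phi_m(A)\}.
$$

Then

$$
r:=s-w(S)=\sum_{m\notin S}w_mu_m-\sum_{m\in S}w_mu_m .
$$

Lemma 3.1 gives $|r|\le C_\Omega P_1(A)P$. With $\tau_k=\min\{\sigma_k,d_\Omega\}$ we have $Z_k\le2\pi\tau_k^2$, and $P\ge w_k(\min\phi_k)P_1(A)$. Therefore, for every $k$,

$$
P^2\ge c_\Omega w_k\tau_k^{-2}e^{-d_\Omega^2/(2\sigma_k^2)}|r|. \tag{10}
$$

1\. Let $s_0$ and $s_0+g$ be consecutive points of $\Sigma$, and suppose $s=s_0+gu$ with $0<u<1$. By (6), $P$ is at least the minimum of $\sum_mw_m\mathcal G(p_m)/\sigma_m$ over the polytope $\{p\in[0,1]^M:w\cdot p=s\}$.

By concavity, the minimum is attained at a vertex. Since $s\notin\Sigma$, this vertex has exactly one fractional coordinate $p_m$. Both $s-w_mp_m$ and $s+w_m(1-p_m)$ lie in $\Sigma$, so

$$
w_mp_m\ge gu,\qquad w_m(1-p_m)\ge g(1-u).
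$$

Thus $w_m\ge g$, and $w_mp_m=gu+(w_m-g)u'$ for some $u'\in[0,1]$. Concavity gives $w_m\mathcal G(p_m)\ge g\mathcal G(u)$.

Let $k$ have the largest width among the targets with $w_k\ge g$, and put $z=d_\Omega/\sigma_k$. Since $|r|\ge g\min\{u,1-u\}$, the preceding bound and (10) give

$$
P\ge J(s):=g\max\left\{\frac{\mathcal G(u)}{\sigma_k},\ \frac{c_\Omega}{\tau_k}e^{-z^2/4}\sqrt{\min\{u,1-u\}}\right\}.
$$

With $J=0$ on $\Sigma$, this function is continuous and symmetric. Use the second term when $\min\{u,1-u\}<\Phi(-z)$ and the first otherwise. This yields

$$
\int_{s_0}^{s_0+g}\frac{ds}{J(s)}\le2\sigma_kz+C_\Omega\tau_ke^{z^2/4}\sqrt{\Phi(-z)}\le2d_\Omega+C_\Omega\tau_k .
$$

Summing over the $\nu$ gaps proves (8).

2\. In the rest of the proof, constants may depend on $w$ and $\varsigma$. Put

$$
\alpha=\max_{m\in S}\sigma_m,\qquad\beta=\max_{m\notin S}\sigma_m,\qquad z=\frac{d_\Omega}{\alpha+\beta},
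$$

with $\max\emptyset=0$. We claim that, for small $\sigma$,

$$
P^2\ge c\,e^{-z^2/2}|r|. \tag{11}
$$

If $S$ or its complement is empty, this follows from (10). Otherwise choose $i\in S$ and $j\notin S$ of widths $\alpha$ and $\beta$, and let $x_*$ divide $[y_i,y_j]$ in the ratio $\alpha:\beta$. On $x_*+\sigma^2(\Omega-x_*)$, both $\phi_i$ and $\phi_j$ are at least $c\sigma^{-2}e^{-z^2/2}$. Hence

$$
u_i+u_j=\phi_i(\Omega\setminus A)+\phi_j(A)\ge\int\min\{\phi_i,\phi_j\}\ge c\sigma^2e^{-z^2/2}.
$$

Since $P\ge c\sigma^{-1}\sum_mu_m$ and $\sum_mu_m\ge|r|$, we obtain (11).

3\. Let $w_*=\min_mw_m$ and $G(r)=w_*\mathcal G(\min\{|r|/w_*,1/2\})$. On $[0,\infty)$, $G$ is nondecreasing and subadditive, and $w_m\mathcal G(u_m)\ge G(w_mu_m)$ by concavity. Thus (6) gives $P\ge G(r)/\beta$ if $r>0$, and $P\ge G(r)/\alpha$ if $r<0$.

Let $J_S(s)$ be the larger of this bound and the bound on $P$ from (11). Splitting the integral at $|r|=w_*\Phi(-z-1)$ gives

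$$
\int_0^1\frac{ds}{J_S(s)}\le Ce^{-z/2}+(\alpha+\beta)\left(z+1+\frac{\sqrt{2\pi}}{w_*}\right)=d_\Omega+O(\sigma).
$$

The function $J=\min_SJ_S$ is continuous and symmetric, and $1/J\le\sum_S1/J_S$. This proves (9). ∎

### 3.3. Uniform Robustness

**Theorem 3.1 (Width-independent robustness).** *Let $\rho$ solve (2) with any drift whose mismatch satisfies $|\xi|\le\varepsilon$. Let $\Lambda$ be given by (8), or by (9) in the regime stated there. For all target trajectories:*

1. *If $\rho(\cdot,0)=\rho_d(\cdot,0)$, then (4) holds for every $t\ge0$. In particular, $|\ln(\rho/\rho_d)|\le C_\Omega\nu\varepsilon/K$.*
2. *For any bounded initial probability density, $\limsup_{t\to\infty}\operatorname{KL}(\rho\|\rho_d)\le\varepsilon^2\Lambda^2/(8K^2)$.*

*Proof.* The first assertion combines Propositions 3.1 and 3.2. For the second, let $\tilde\rho$ be the solution with the same drift that starts at $\rho_d(\cdot,0)$. Like $\rho_d$, it is bounded above and away from zero uniformly in time. The ratio $f=\rho/\tilde\rho$ is bounded by order preservation. Identity (3) with $\Theta(f)=(f-1)^2$ and the Poincaré inequality on $\Omega$ give $\|\rho-\tilde\rho\|_2\to0$. Hence the difference between the two KL errors tends to zero. ∎

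**Remark 1.** The uniform norm of $\xi$ cannot be replaced by the $L^2(\rho)$ norm used in [1]. Take two distinct fixed targets of width $\sigma$, and let $\rho'$ be their mixture with different weights. The mismatch $K\nabla\ln(\rho'/\rho_d)$ has $L^2(\rho)$ norm $O(e^{-c/\sigma^2})$, yet it drives $\rho$ to $\rho'$.

## 4. Worst-Case Target Motion: Construction and Sharpness

We now return to feedback (1), static or filtered, with no external disturbance. We show that a small periodic motion of two targets imposes a prescribed ratio on their levels. We then combine such exchanges.

Throughout, $\sigma_m=\sigma\varsigma_m$ and $\sigma\to0$. A **schedule** is a family of trajectories indexed by $\sigma$, with speeds at most $V$. We require, uniformly in $\sigma$ and $t$, that the velocities are Lipschitz and that the targets stay away from $\partial\Omega$ and from one another. Constants and $o(1)$ terms are uniform in time but may depend on all fixed data. Lemma 2.1 and Theorem 3.1 give

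$$
C^{-1}\le\rho/\rho_d\le C. \tag{12}
$$

Put $\xi_m=a_m-\dot y_m$ and $r_{kl}=|y_k-y_l|/(\varsigma_k+\varsigma_l)$. By the triangle inequality, for $k\ne l$,

$$
\rho_d\gamma_k\gamma_l\le\min\{\phi_k,\phi_l\}\le C\sigma^{-2}e^{-r_{kl}^2/(2\sigma^2)}. \tag{13}
$$

### 4.1. Local Estimates

**Lemma 4.1.** *Along a schedule, $|\dot\mu_k|\le C\sigma^{-6}\sum_{l\ne k}e^{-r_{kl}^2/(2\sigma^2)}$.*

*Proof.* Testing (2) with $\gamma_k$ gives

$$
\dot\mu_k=\int\rho\,(\partial_t\gamma_k+b\cdot\nabla\gamma_k+K\Delta\gamma_k)-K\int_{\partial\Omega}\rho\,\partial_n\gamma_k .
$$

Each factor multiplying $\rho$ is at most $C\sigma^{-4}\gamma_k(1-\gamma_k)$ in absolute value. Apply (13) and (12), which also holds for traces. ∎

**Lemma 4.2.** *Fix $\eta>0$ and a compact set $Q\subset\Omega$. Along a schedule, suppose that $t\ge1$, $x\in Q$, and*

$$
\frac{|x'-y_l(t)|}{\varsigma_l}\ge\frac{|x'-y_m(t)|}{\varsigma_m}+\eta\qquad\text{for all }l\ne m,\ x'\in[y_m(t),x]. \tag{14}
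$$

*Then, uniformly in such $x$ and $t$,*

$$
\frac{\rho(x,t)}{\rho_d(x,t)}=\ell_m(t)\exp\left(\frac{\xi_m(t)\cdot(x-y_m(t))}K\right)+o(1).
$$

*Proof.* Let $U\Subset\Omega$ be a neighborhood of the segment $[y_m(t),x]$ of small fixed radius. On $U\times[t-\sigma,t]$, the functions $1-\gamma_m$, $b-b_m$ and $\nabla\cdot(b-b_m)$ are $O(e^{-c/\sigma^2})$.

Let $z$ solve $\dot z=b_m(z,\cdot)$ with $z(0)=y_m(0)$. Then $\chi=(z-y_m)/\sigma_m^2$ satisfies $\sigma_m^2\dot\chi=\xi_m-K\chi$. Since $\xi_m$ is bounded and Lipschitz, $\chi$ is bounded and $\chi(t)=\xi_m(t)/K+o(1)$. The density $g$ of $\mathcal N(z,\sigma_m^2I)$ solves the Fokker–Planck equation with drift $b_m$ on $\mathbb R^2$, and

$$
g/\phi_m=(1+o(1))\,e^{\chi\cdot(\,\cdot\,-y_m)}\quad\text{on }\Omega. \tag{15}
$$

Set $F(\zeta,\tau)=(\rho/g)(z(\tau)+\zeta,\tau)$ for $z(\tau)+\zeta\in U$ and $\tau\in[t-\sigma,t]$. By (12) and interior regularity, $F$ is a uniformly bounded classical solution of

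$$
\partial_\tau F=K\Delta F-K\sigma_m^{-2}\zeta\cdot\nabla F+c_1\cdot\nabla F+c_0F,\qquad|c_0|+|c_1|=O(e^{-c/\sigma^2}).
$$

Apply the Feynman–Kac formula backward over a time $\sigma$, stopping on exit from $U$. Dropping $c_0$ changes the result by $o(1)$. So does dropping $c_1$, by Girsanov's theorem.

What remains is an Ornstein–Uhlenbeck process started at $x-z(t)$. Its mean stays on the segment joining this point to $0$. Its maximal deviation from the mean is $O(\sqrt\sigma)$ in probability, and $|z(\tau)-y_m(t)|=O(\sigma)$. The exit probability is therefore $o(1)$. The final law is within $o(1)$ of $\mathcal N(0,\sigma_m^2I)$ in total variation. Consequently,

$$
\frac{\rho(x,t)}{g(x,t)}=\int_U\rho(\cdot,t-\sigma)+o(1)=\mu_m(t)+o(1).
$$

The last step uses $\gamma_m\to1$ on $U$, $\gamma_m\rho\le C\phi_m$ outside $U$, and Lemma 4.1. Now combine this with (15) and $\rho_d(x,t)=(1+o(1))w_m\phi_m(x,t)$. ∎

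### 4.2. Exchange between Two Targets

Let $\mathsf E_{ij}^\vartheta$ be the linear map on level vectors that preserves $w_i\ell_i+w_j\ell_j$ and all other levels, and whose output satisfies $\ell_j=e^\vartheta\ell_i$.

Consider a smooth periodic motion of the targets in $\Omega$, independent of $\sigma$, with speeds at most $V$. Let $\xi_m^\circ$ be the periodic limit of $\xi_m$ under this motion. We call the motion a **$(j,\vartheta)$-cycle** if two conditions hold. First, the minimum $r_*$ of $r_{kl}(t)$ over all pairs and times is positive, and is attained only by $\{1,j\}$ at $t=0$ modulo the period. Second,

$$
\vartheta=\frac{(\varsigma_1\xi_1^\circ+\varsigma_j\xi_j^\circ)\cdot(y_j-y_1)}{K(\varsigma_1+\varsigma_j)}\bigg|_{t=0}. \tag{16}
$$

**Proposition 4.1 (Exchange).** *Suppose that a schedule follows a $(j,\vartheta)$-cycle from a time $t_0=t_0(\sigma)$ onward. After a suitable whole number of periods, at most $e^{C/\sigma^2}$, the level vector equals $\mathsf E_{1j}^\vartheta\ell(t_0)+o(1)$.*

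*Proof.* 1. First let $\lceil1/\sigma\rceil$ periods pass. The levels change by $o(1)$ by Lemma 4.1, and afterward $\xi_m=\xi_m^\circ+o(1)$.

Put $\omega=\min\{\phi_1,\phi_j\}$ and $I(t)=\int\omega$, and let $\bar I$ be the integral of $I$ over one period. The function $\max\{|x-y_1|/\varsigma_1,|x-y_j|/\varsigma_j\}$ attains its minimum $r_*$ only at $(x_*,0)$, where $x_*$ divides $[y_1,y_j]$ in the ratio $\varsigma_1:\varsigma_j$. Laplace's principle gives

$$
\bar I=\exp\left(-\frac{r_*^2+o(1)}{2\sigma^2}\right),
$$

and shows that $\omega\,dx\,dt/\bar I$ concentrates at $(x_*,0)$.

Let $\mathcal T$ consist of the next $\lceil1/\bar I\rceil$ periods. All other pairs have $r_{kl}\ge r_*+c$. By Lemma 4.1, each $\mu_k$ with $k\ne1,j$ varies by $o(1)$ on $\mathcal T$, and hence so does $\mu_1+\mu_j$.

2\. Let $\tilde\phi_m$ solve (2) with drift $b_m$ and initial value $\phi_m(\cdot,0)$. This is the closed loop for target $m$ alone. Put $\tilde w_j=e^\vartheta w_j$ and $\tilde w_m=w_m$ for $m\ne j$, and define

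$$
\tilde\rho=\sum_m\tilde w_m\tilde\phi_m,\qquad h_m=\frac{\tilde w_m\tilde\phi_m}{w_m\phi_m}.
$$

Apply (12) and Lemma 4.2 with one target. Each $h_m$ is bounded above and away from zero, and locally uniformly in $\Omega$,

$$
h_m=\frac{\tilde w_m}{w_m}\,e^{\xi_m^\circ\cdot(x-y_m)/K}+o(1)\quad\text{on }\mathcal T. \tag{17}
$$

By (16), the leading terms of $h_1$ and $h_j$ agree at $(x_*,0)$.

The function $\tilde\rho$ solves (2) with drift $\tilde b=(\rho_d/\tilde\rho)\sum_m\gamma_mh_mb_m$, and

$$
b-\tilde b=\frac{\rho_d}{\tilde\rho}\sum_{k<l}\gamma_k\gamma_l(h_l-h_k)(b_k-b_l).
$$

Therefore

$$
\int\rho_d|b-\tilde b|^2\le C\sigma^{-4}\sum_{k<l}\int\min\{\phi_k,\phi_l\}\,|h_k-h_l|^2 .
$$

Over any one period, the right side integrates to $o(\sigma^{-4}\bar I)$. For the pair $\{1,j\}$ this follows from (17) and the concentration in Step 1. For the other pairs it follows from (13).

The ratio $f=\rho/\tilde\rho$ is bounded. Identity (3) with $\Theta(f)=f^2$ and Young's inequality now give

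$$
\int_{\mathcal T}\!\int\rho_d|\nabla f|^2\le C+C\int_{\mathcal T}\!\int\rho_d|b-\tilde b|^2=o(\sigma^{-4}). \tag{18}
$$

3\. For $m\in\{1,j\}$, put $\bar f_m=\int\phi_mf$, $g=f-\bar f_m$ and $Y=(\omega/\phi_m)\ln(1/I)$. Since $0\le\omega/\phi_m\le1$, convexity gives $e^Y\le1+\omega/(I\phi_m)$, so $\int\phi_me^Y\le2$. The entropy inequality and (7) yield

$$
\ln(1/I)\int\omega g^2=\int\phi_mg^2Y\le\operatorname{Ent}_{\phi_m}(g^2)+\ln2\int\phi_mg^2\le3\sigma_m^2\int\phi_m|\nabla f|^2 .
$$

By (13), $\ln(1/I)\ge c\sigma^{-2}$. Combining the estimates for $m=1$ and $m=j$, we obtain

$$
I(t)\,(\bar f_1-\bar f_j)^2\le C\sigma^4\int\rho_d|\nabla f|^2 .
$$

Since $\int_{\mathcal T}I\ge1$, (18) shows that $\bar f_1-\bar f_j=o(1)$ at some time in $\mathcal T$.

Finally, $\phi_m$ concentrates at $y_m$, where $\gamma_m\to1$. Thus (17) gives

$$
\ell_m=\int\phi_mf\sum_k\gamma_kh_k=\frac{\tilde w_m}{w_m}\bar f_m+o(1).
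$$

Hence $\ell_j=e^\vartheta\ell_1+o(1)$ at that time. By Lemma 4.1, this remains true until the current period ends. Together with Step 1, this proves the claim. ∎

From now on $M\ge2$, and we write

$$
\theta_0=\frac{Vd_\Omega}K.
$$

Call $\theta>0$ **realizable** if one choice of relative widths has the following two properties.

- **(a)** A $(j,\vartheta)$-cycle exists for every $j\ge2$ and $|\vartheta|\le\theta$.
- **(b)** At time $0$ of some cycle, there is $x\in\Omega$ that satisfies (14) for $m=1$ and some $\eta>0$, and has $\xi_1^\circ\cdot(x-y_1)\ge K\theta$.

Neither property involves the weights.

**Lemma 4.3.** *For either feedback, every $\theta\in(0,\theta_0)$ is realizable. For the filtered feedback and fixed $c\in(0,2)$, the value $c\theta_0$ is realizable when $V$ is small enough.*

*Proof.* Given $L<d_\Omega$, choose $x_0$, a unit vector $e$ and $h>0$ such that $[x_0-he,\,x_0+(L+Mh)e]\subset\Omega$. Take $\varsigma_1=1$ and $\varsigma_m=\kappa$ for $m\ge2$. Park the targets other than $1$ and $j$ at $x_0+(L+kh)e$, $1\le k\le M-2$, and let

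$$
y_1=x_0+p(t)e,\qquad y_j=x_0+\bigl(L+p(t)+R(t)\bigr)e .
$$

Here $p$ and $R\ge0$ are smooth with a common period, $p(0)=0$, $R$ vanishes exactly at multiples of the period, and $|p|+R\le h/2$. If $\sup|\dot p|<V$, the speed limit holds when $R$ is small in $C^1$.

We have $r_{1j}=(L+R)/(1+\kappa)$. A parked target $k$ has $r_{1k}\ge(L+h/2)/(1+\kappa)$, and all remaining pairs have $r_{kl}\ge h/(4\kappa)$. For small $\kappa$, this motion is therefore a cycle with

$$
\vartheta=\frac LK\,\xi_1^\circ(0)\cdot e+O(\kappa\theta_0).
$$

Take $p=-V'n^{-1}\sin nt$, with $V'<V$ and $n$ large. The periodic filter output for target 1 is at most $2\lambda_1\sup|p|$ in magnitude. Hence $\xi_1^\circ(0)\cdot e\to V'$ as $n\to\infty$, for either feedback. Thus $\vartheta$ can be made arbitrarily close to $\theta_0$. Multiplying $p$ by a factor in $[-1,1]$ and using the intermediate value theorem gives (a). For (b), take $x=x_0+L'e$ with $L'$ slightly below $L/(1+\kappa)$.

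For the last assertion, take $p=Vp_0$, where $p_0$ is a smoothed triangular wave with $\sup|\dot p_0|<1$ and slopes close to $\pm1$. Make its period long and its turns short compared with $1/\lambda_1$. Place $t=0$ at the end of a turn from positive to negative slope. The filter output is then close to $Ve$ and the velocity is close to $-Ve$, so $\xi_1^\circ(0)\cdot e/V$ is as close to $2$ as desired. The amplitude condition holds for small $V$. ∎

Any two cycles can be joined by a collision-free motion of speed at most $V$, because the space of configurations of distinct points in a planar domain is connected. The joining motion is independent of $\sigma$, so it changes the levels by $o(1)$. Proposition 4.1 therefore has the following consequence.

> **(R)** If $\theta$ is realizable, then for any weights, the image of $\mathbf 1$ under any finite product of maps $\mathsf E_{1j}^\vartheta$ with $|\vartheta|\le\theta$ is attained along a schedule, up to $o(1)$.

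### 4.3. Amplification by Decoys

A target of small weight can shuttle between two others, collecting agents from one and delivering them to the other. The biases of the two exchanges add, and this doubling can be iterated.

**Lemma 4.4.** *Fix $\theta,\eta>0$ and prescribe the ratio $w_{M-1}/w_M$. There are weights with $\sum_{m\le M-2}w_m<\eta$, and a finite product of maps $\mathsf E_{1j}^\vartheta$ with $|\vartheta|\le\theta$, whose value $\ell$ at $\mathbf 1$ satisfies*

$$
\left|\ln\frac{\ell_k}{\ell_{k+1}}-2^{k-1}\theta\right|<\eta,\qquad1\le k<M. \tag{19}
$$

*Proof.* The maps depend only on ratios of weights, so we may normalize the weights at the end. For $M=2$, use $\mathsf E_{12}^{-\theta}$.

For $M\ge3$, apply the induction hypothesis to targets $2,\dots,M$, with $2\theta$ and $\eta/2$. This fixes $w_2,\dots,w_M$ and a finite product of maps $\mathsf E_{2j}^\vartheta$ with $|\vartheta|\le2\theta$. For each factor, consider

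$$
B=\mathsf E_{1j}^{\vartheta/2}\,\mathsf E_{12}^{-\vartheta/2}.
$$

On the allocations of targets $1,2,j$, the map $B$ is column stochastic with a positive first row. By Doeblin's criterion, $B^n$ converges to the mass-preserving projection onto its fixed line

$$
\ell_2=e^{-\vartheta/2}\ell_1,\qquad\ell_j=e^{\vartheta/2}\ell_1 .
$$

As $w_1\to0$, the matrix of this projection on level vectors stays bounded, and its rows $2,\dots,M$ converge to those of $\mathsf E_{2j}^\vartheta$.

Replace each factor by the corresponding $B^n$, taking first $w_1$ small and then $n$ large. This gives (19) for $k\ge2$, with $\ell_1$ bounded independently of $w_1$. A final application of $\mathsf E_{12}^{-\theta}$ makes $\ell_1=e^\theta\ell_2$ and changes $\ell_2$ by $O(w_1)$. ∎

Define the worst-case error at small widths by

$$
\mathcal W_M=\sup_{w,\varsigma}\ \limsup_{\sigma\to0}\ \sup_{y}\ \sup_{t\ge0}\ \operatorname*{ess\,sup}_{x\in\Omega}\ \ln\frac{\rho(x,t)}{\rho_d(x,t)},
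$$

where $y$ ranges over all $C^1$ trajectories in $\overline\Omega$ with speeds at most $V$. The innermost quantity is the Rényi divergence of order $\infty$.

**Theorem 4.1 (Exact worst case).** *Let $M\ge2$, and let the swarm start at $\rho_d(\cdot,0)$. Under the static feedback,*

$$
\boxed{\ \mathcal W_M=2^{M-1}\,\frac{Vd_\Omega}K.\ }
$$

*Under the filtered feedback, $2^{M-1}\theta_0\le\mathcal W_M\le2^M\theta_0$. Moreover, $\mathcal W_M/\theta_0\to2^M$ as $V\to0$ with $M$, $K$, $\Omega$ and the filter bandwidths fixed.*

*Proof.* The upper bounds follow from Lemma 2.1, (4) and (9).

For the lower bounds, let $\theta$ be realizable. Apply Lemma 4.4 with $\eta$ and $w_{M-1}/w_M$ small. Then $w_M$ is close to $1$. Since $\sum_mw_m\ell_m=1$ and (19) bounds the ratios of the levels, $\ell_M$ is also close to $1$. Summing (19) shows that $\ln\ell_1$ is arbitrarily close to $(2^{M-1}-1)\theta$.

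By (R), a schedule attains this level up to $o(1)$. Continue it with the cycle from (b) for $\lceil1/\sigma\rceil$ periods. The levels change by $o(1)$, and Lemma 4.2 gives an interior point with

$$
\ln(\rho/\rho_d)\ge\ln\ell_1+\theta-o(1).
$$

Since $\rho$ is continuous inside $\Omega$, we obtain $\mathcal W_M\ge2^{M-1}\theta$. Lemma 4.3 completes the proof. ∎

The distortion also affects the bulk of the swarm. For $\delta\in(0,1/2)$, say that target $m$ is **$\delta$-starved** if $\mu_m(t)\le\delta w_m$ at some time.

**Theorem 4.2 (Number of targets needed).** *Consider either feedback, with target speeds at most $V$ and a swarm starting at $\rho_d(\cdot,0)$. Suppose $\Gamma:=\theta_0^{-1}\ln(1/\delta)\ge1$.*

1. *If a target is $\delta$-starved, then $\nu\ge c_\Omega\Gamma$, whatever the widths and trajectories.*
2. *If $M>3+\log_2\Gamma$, there are weights, widths and trajectories for which a target of weight at least $1-\delta$ is $\delta$-starved.*
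3. *If $M>1+2\Gamma$ and the weights are equal, there are widths and trajectories for which a target is $\delta$-starved.*

*Thus the least $M$ that permits starvation is $\log_2\Gamma+O_\Omega(1)$ for arbitrary weights, and is of order $\Gamma$ for equal weights.*

*Proof.* 1. Lemma 2.1 and Theorem 3.1 give $\ell_m\ge e^{-C_\Omega\nu\theta_0}$.

2\. Choose $\theta<\theta_0$ with $2^{M-2}\theta>2\ln(1/\delta)$. In Lemma 4.4, take $w_{M-1}/w_M$ slightly below $\delta/(1-\delta)$, and then take $\eta$ small. Then $w_M\ge1-\delta$, and $w_{M-1}$ is close to $\delta$. Since $w_{M-1}\ell_{M-1}\le1$,

$$
\ell_M\le\frac{e^{\eta-2^{M-2}\theta}}{w_{M-1}}<\delta .
$$

Now apply (R).

3\. Choose $\theta<\theta_0$ with $(M-1)\theta>2\ln(1/\delta)$, and put

$$
B=\mathsf E_{12}^{\theta}\cdots\mathsf E_{1M}^{\theta}\,\mathsf E_{1M}^{-\theta}\cdots\mathsf E_{12}^{-\theta}.
$$

Starting from $(1,e^\theta,\dots,e^{(M-1)\theta})$, each factor swaps two entries, and the last $M-1$ swaps undo the first $M-1$. This vector is therefore fixed. Since $B$ is column stochastic with a positive first row, $B^n\mathbf 1$ converges to the multiple of this vector with mean $1$. By the arithmetic–geometric mean inequality, its first entry is at most $e^{-(M-1)\theta/2}<\delta$. Apply (R).

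The final statement follows because $\nu<2^M$ always, and $\nu=M$ for equal weights. ∎

**Remark 2.** Unequal widths are used only to obtain the sharp constants. With equal widths, place the active pair at distance $L=c_\Omega M^{-1/2}$ and keep all other distances larger. The sinusoidal motion of Lemma 4.3 then gives (a) for every $\theta<VL/K$. Hence $(1+o(1))\log_2\Gamma$ targets still suffice in part 2 as $\Gamma\to\infty$.

**Remark 3.** If all weights are multiples of $1/n$, then $\nu\le n$. Choosing the weights from a coarse grid therefore prevents exponential amplification, with no change to the feedback law.

## 5. Conclusion

For a uniformly bounded mismatch, the long-run error of mean-field multi-target tracking in a convex planar domain has a bound independent of the target widths and separations. The bound depends on the weights through their number of subset sums. Its order is attained by equal weights and by suitably graded weights, and the latter give the exact small-width worst case $2^{M-1}Vd_\Omega/K$ for the static feedback.

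The lower bounds concern the unsaturated mean-field closed loop and take times exponential in $\sigma^{-2}$. They limit what can be guaranteed uniformly in time and do not describe short missions. We have not shown that $\nu$ gives the correct order for every weight vector. That question, and the worst case over a prescribed finite horizon, remain open.
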